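\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\freq}{freq}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title{Dualization in Geometric Lattices Given by Their Irreducibles: A Tight Bound under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dualization of monotone Boolean functions on geometric lattices given by their irreducibles, that is, by the points and hyperplanes of a matroid. We show that, under the Exponential Time Hypothesis (ETH), duality of two antichains cannot be tested in time $N^{o(\log N)}$, where $N$ is the input size. This holds for binary matroids, and it holds for ternary matroids even if one antichain consists of points and the other of $O(\log N)$ hyperplanes. Hence, under ETH, the problem is strictly harder than dualization over Boolean and distributive lattices. The bound is tight: we give an algorithm that runs in time $N^{O(\log N)}$ on every geometric lattice. If either of the two conditions defining geometric lattices is dropped, the problem becomes coNP-complete.
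\end{abstract}

\section{Introduction}

Two antichains describe a monotone Boolean function on a finite lattice: its minimal 1 values and its maximal 0 values. The dualization problem asks to compute one from the other. On Boolean lattices this is the enumeration of minimal transversals of a hypergraph, which Fredman and Khachiyan~\cite{fk96} solved in time $N^{o(\log N)}$, where $N$ is the total size of input and output.

Babin and Kuznetsov~\cite{bk17} considered lattices given by the order between their join- and meet-irreducible elements. They proved that testing duality is then coNP-complete, gave a subexponential algorithm for distributive lattices, and asked about other important classes of lattices. Elbassioni~\cite{elb22} later extended the bound $N^{o(\log N)}$ to all distributive lattices. One may ask how far such extensions can go, and whether a classical family of lattices can be easier than the general case and yet harder than the Boolean one.

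In this paper we show that, under the Exponential Time Hypothesis (ETH), geometric lattices form such a family. They are the lattices of flats of matroids, and they include Boolean lattices, partition lattices, and the subspace lattices of finite affine and projective spaces. Their irreducibles are the points and the hyperplanes. We prove that duality of antichains $\cA$ (the 1 values) and $\cB$ (the 0 values) in a geometric lattice cannot be tested in time $N^{o(\log N)}$ unless ETH fails. We also prove, with no assumption, that it can be tested in time $N^{O(\log(|\cA|+2))}$. So under ETH the optimal exponent is $\Theta(\log N)$, and the problem has no polynomial reduction to hypergraph dualization.

The lower bound also applies to the enumeration of minimal hypotheses, the learning problem that motivated~\cite{bk17}. It holds there when the positive examples are the hyperplanes of a binary matroid and the number of negative examples is logarithmic.

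The second section collects the definitions. In the third section we construct the hard instances, and in the fourth we derive the lower bounds. The fifth section shows that the two natural superclasses of geometric lattices are as hard as the general case. The sixth section contains the matching algorithm.

\subsection{Related work}

The Boolean case was settled recently. Kobayashi, Kurita and Wasa~\cite{kkw26} proved that ETH excludes time $N^{o(\sqrt{\log N/\log\log N})}$, and Elbassioni, Gajjala and Ray~\cite{egr26} gave an algorithm with running time $N^{O(\sqrt{\log N/\log\log N})}$. Since Boolean lattices are geometric, the bound of~\cite{kkw26} applies to our problem, and it is the best earlier lower bound that we know for it. We are not aware of published work on dualization in geometric lattices given by their irreducibles. Other problems on matroids given by a list of hyperplanes were studied by Mayhew~\cite{may08}.

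For general lattices, hardness is known for contexts~\cite{bk17} and for implication bases~\cite{kss00,dn20}. Babin~\cite{bab26} proved that it is coNP-complete to decide whether a context and a set of implications define the same closure system. In the reductions of~\cite{bk17,bab26}, a closed set that lies in none of the listed sets has to make a choice in each of many groups, and a wrong combination of choices implies a forbidden element. We follow this pattern. In a matroid, however, implications cannot be prescribed freely: the exchange axiom creates further ones, and all the resulting hyperplanes must be listed. Our construction obtains the implications from linear dependence in logarithmic dimension.

Our algorithm uses frequency-based decomposition, as do~\cite{fk96,bk17}. It is closest to the Boolean algorithm of Boros and Makino~\cite{bm09}, which tests a majority set and otherwise discards a constant fraction of one family. The additional tool needed for matroids is Lemma~\ref{lem:net}. Its proof combines a coarse form of the principal partition~\cite{fuj09} with the sampling theorem of Vapnik and Chervonenkis~\cite{vc71}. For earlier uses of sampling in matroids see Karger~\cite{kar98}.

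\section{Preliminaries}

All lattices are finite, and logarithms are binary. As in~\cite{bk17}, a pair of antichains $\cA,\cB$ of a lattice $\cL$ has property $(*)$ if
\[
A\not\leq B\quad\text{for all } A\in\cA,\ B\in\cB. \tag{$*$}
\]

\begin{defn}
Let $\cA,\cB$ satisfy $(*)$. An element $Z\in\cL$ is a \emph{witness} if $A\not\leq Z$ for all $A\in\cA$ and $Z\not\leq B$ for all $B\in\cB$. The antichains are \emph{dual} if there is no witness.
\end{defn}

\begin{defn}
A lattice is \emph{atomistic} if each element is a join of atoms. It is \emph{semimodular} if it is graded and its rank function satisfies $r(X\vee Y)+r(X\wedge Y)\leq r(X)+r(Y)$. It is \emph{geometric} if it is atomistic and semimodular.
\end{defn}

We use standard facts on matroids from~\cite{ox11}. Geometric lattices are exactly the lattices of flats of simple matroids. We call the atoms \emph{points}, denote the set of points by $E$, and treat lattice elements as subsets of $E$, called \emph{flats}. The meet is intersection, and $X\vee p$ is the smallest flat containing $X$ and the point $p$. The maximal proper flats are the \emph{hyperplanes}, and $\cH$ denotes the set of all of them. We need two properties.

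\begin{itemize}
\item[G1] If $X$ is a flat and $p\notin X$, then some hyperplane contains $X$ and avoids $p$. Thus every flat is an intersection of hyperplanes, the empty intersection being $E$.
\item[G2] If $X$ is a flat and $p\notin X$, then $X\vee p$ covers $X$. Thus $(X\vee p)\cap H=X$ for every flat $H$ with $X\subseteq H$ and $p\notin H$.
\end{itemize}

The rank $r(T)$ of a set $T\subseteq E$ is the rank of the flat it spans. For $F\subseteq E$ put $r_F(T)=r(T\cup F)-r(F)$. This is the rank function of the \emph{contraction} by $F$. A set $J$ is \emph{independent over} $F$ if $r_F(J)=|J|$, and it is then independent over every subset of $F$. A matroid is \emph{loopless} if every element has rank one.

Let $E$ be a set of pairwise non-proportional nonzero vectors over the field $\FF_q$. The intersections of $E$ with linear subspaces form a geometric lattice, which we call \emph{$\FF_q$-linear}. For $q=2$ and $q=3$ the matroid is called binary and ternary, respectively.

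The join-irreducibles of a geometric lattice are its points and the meet-irreducibles are its hyperplanes. In terms of Formal Concept Analysis~\cite{gw99}, the lattice is therefore given by the context $(E,\cH,\in)$. By G1, the flat spanned by a set can be computed from this context in polynomial time.

\medskip
\noindent{\bf Problem:} Duality over a geometric lattice (DGL)\\
\emph{INPUT:} The context $(E,\cH,\in)$ of a geometric lattice, antichains $\cA,\cB$ satisfying $(*)$.\\
\emph{QUESTION:} Are $\cA$ and $\cB$ dual?
\medskip

We write $N$ for the input size, so $N\geq |E|+|\cH|+|\cA|+|\cB|$. In the \emph{dualization} problem only one antichain is given and the dual one is to be generated. There $N$ denotes the total size of input and output.

ETH states that for some $\delta>0$ satisfiability of 3-CNF formulas in $s$ variables cannot be decided in time $O(2^{\delta s})$. By~\cite{ipz01}, it implies that for some $\eta>0$ the 3-colorability of graphs with $s$ vertices cannot be decided in time $O(2^{\eta s})$.

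\section{Duality and multicolored cliques}\label{sec:red}

We reduce the following problem to the complement of DGL.

\medskip
\noindent{\bf Problem:} Multicolored clique (MC)\\
\emph{INPUT:} A graph with $n$ vertices, divided into disjoint classes $V_1,\ldots,V_k$, where $k\geq3$.\\
\emph{QUESTION:} Are there pairwise adjacent vertices $x_1\in V_1,\ldots,x_k\in V_k$?
\medskip

Let $q$ be a prime and let $d$ be the least positive integer with $q^d\geq n$. Identify the vertices with distinct elements of the field $\FF_{q^d}$. Put $W=(\FF_{q^d})^3$, regarded as a space of dimension $3d$ over $\FF_q$. The \emph{code} of a vertex $x$ is
\[
\gamma(x)=(x,x^2,x^3)\in W.
\]
This is the usual Sidon set encoding, familiar from BCH codes.

\begin{prop}\label{prop:sidon}
If $x\neq y$ and $\gamma(x)+\gamma(y)=\gamma(x')+\gamma(y')$, then $\{x,y\}=\{x',y'\}$.
\end{prop}

\begin{proof}
Both pairs have the same sum $\sigma$. If $q$ is odd, then $2xy=\sigma^2-(x^2+y^2)$. If $q=2$, then $\sigma\neq0$ and $\sigma xy=\sigma^3+(x^3+y^3)$. The same identities hold for $x',y'$, so the pairs also have the same product. Hence they are the roots of the same quadratic polynomial.
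\end{proof}

Let $U=\FF_q^{k+1}$ have the basis $e_0,e_1,\ldots,e_k$. For each $I\subseteq\{1,\ldots,k\}$ with $|I|\leq2$ define
\[
u_I=\sum_{j=0}^k e_j+\sum_{i\in I}e_i,
\]
and define the set $S_I\subseteq W$ by
\begin{gather*}
S_\emptyset=\{0\},\qquad S_{\{i\}}=\{\gamma(x)\mid x\in V_i\},\\
S_{\{i,j\}}=\{\gamma(x)+\gamma(y)\mid x\in V_i \text{ and } y\in V_j \text{ are adjacent}\}.
\end{gather*}
The set of points is $E=P_0\cup\ldots\cup P_k\cup R\subseteq U\oplus W$, where
\[
P_i=\{(e_i,w)\mid w\in W\},\qquad R=\{(u_I,w)\mid |I|\leq2,\ w\in W\setminus S_I\}.
\]
The points of $R$ are called \emph{marked}. The table lists all points, with entries read modulo $q$.

\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Points & Component in $U$ & Component in $W$\\
\hline\hline
$P_i$ & $(0,\ldots,0,1,0,\ldots,0)$ & arbitrary\\
\hline
$R$, $I=\emptyset$ & $(1,\ldots,1)$ & nonzero\\
$R$, $I=\{i\}$ & $(1,\ldots,2,\ldots,1)$ & encodes no vertex of $V_i$\\
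$R$, $I=\{i,j\}$ & $(1,\ldots,2,\ldots,2,\ldots,1)$ & encodes no edge between $V_i$ and $V_j$\\
\hline
\end{tabular}
\end{center}

The vectors $(u_I,w)$ with $w\in S_I$ are \emph{not} points. A flat can therefore span such a vector, but cannot use it as a generator.

The vectors $u_I$ are distinct, have coordinate $0$ equal to $1$, and have at least $k-1\geq2$ nonzero coordinates. It follows that no two points are proportional. So $E$ defines an $\FF_q$-linear lattice $\cL$. The sets $P_i$ together span $U\oplus W$, so $\cL$ has rank $k+1+3d$.

For $0\leq i\leq k$ let $B_i$ be the set of points $(u,w)\in E$ such that coordinate $i$ of $u$ is zero. This flat contains all $P_j$ with $j\neq i$, and these span a subspace of codimension one. Hence $B_0,\ldots,B_k$ are distinct hyperplanes. Let $f$ be the monotone function on $\cL$ with $f(Z)=1$ iff $Z$ is contained in no $B_i$. We take
\[
\cB=\{B_0,\ldots,B_k\},\qquad
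\cA=\{A\mid A \text{ is a minimal 1 value of } f \text{ and } r(A)\leq3\}.
\]
These are antichains, and they satisfy $(*)$.

\begin{prop}\label{prop:marked}
A 1 value of $f$ contains a member of $\cA$ iff it contains a marked point. If $q$ is odd, the members of $\cA$ are exactly the marked points.
\end{prop}

\begin{proof}
A 1 value without marked points must contain a point of every $P_i$, so its rank is at least $k+1\geq4$. Hence every member of $\cA$ contains a marked point.

Conversely, let a 1 value $Z$ contain a marked point $a$. The point $a$ lies in at most two of the $B_i$. For each of them choose a point of $Z\setminus B_i$. Together with $a$, these points span a 1 value of rank at most three inside $Z$. Any minimal 1 value below it belongs to $\cA$.

If $q$ is odd, a marked point lies in no $B_i$, so it is itself a minimal 1 value. By the first paragraph, $\cA$ has no other members.
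\end{proof}

\begin{prop}\label{prop:size}
The instance $(E,\cH,\in),\cA,\cB$ can be constructed in time $q^{O(k+d)}$. Moreover, $|\cA|\leq(k+1)^6q^{9d}$ and $|\cH|\geq q^{k+1}$.
\end{prop}

\begin{proof}
There are $2k+2+\binom k2\leq(k+1)^2$ vectors $e_i$ and $u_I$, so $|E|\leq(k+1)^2q^{3d}$. To list $\cH$, go through the $q^{k+1+3d}$ linear functionals on $U\oplus W$ and keep those zero sets in $E$ that have rank $k+3d$. To list $\cA$, compute the flats spanned by at most three points and keep the minimal 1 values among them. In particular, $|\cA|\leq|E|^3$.

Fix a nonzero functional $\beta$ on $W$. For any functional $\alpha$ on $U$, the solutions of $\alpha(u)+\beta(w)=0$ in each $P_i$ form a coset of $\ker\beta$. These $k+1$ cosets span the whole solution space. Different $\alpha$ give different solution spaces, so we obtain $q^{k+1}$ hyperplanes.
\end{proof}

\begin{thm}\label{thm:red}
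The antichains $\cA$ and $\cB$ are not dual if and only if MC has a solution.
\end{thm}

\begin{proof}
Consider any points $(e_0,w_0),\ldots,(e_k,w_k)$. For each $I$, their linear span contains exactly one vector with first component $u_I$, namely
\begin{equation}\label{eq:vector}
\Bigl(u_I,\ \sum_{j=0}^k w_j+\sum_{i\in I}w_i\Bigr).
\end{equation}

$(\Rightarrow)$ Let $Z$ be a witness. Then $f(Z)=1$, and by Proposition~\ref{prop:marked} there is no marked point in $Z$. Since $Z\nsubseteq B_i$, the flat $Z$ contains a point $(e_i,w_i)$ for each $i=0,\ldots,k$. If the vector~\eqref{eq:vector} were a marked point, it would belong to $Z$. So its second component lies in $S_I$, for every $I$.

For $I=\emptyset$ this gives $\sum_j w_j=0$. For $I=\{i\}$ it then gives $w_i=\gamma(x_i)$ for some $x_i\in V_i$. For $I=\{i,j\}$ it gives $\gamma(x_i)+\gamma(x_j)=\gamma(x)+\gamma(y)$ for some adjacent vertices $x,y$. By Proposition~\ref{prop:sidon}, $\{x_i,x_j\}=\{x,y\}$. Thus $x_1,\ldots,x_k$ is a solution of MC.

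$(\Leftarrow)$ Let $x_1,\ldots,x_k$ be a solution. Put $w_i=\gamma(x_i)$ for $i\geq1$ and $w_0=-(w_1+\ldots+w_k)$. Let $Z$ be the flat spanned by the points $(e_i,w_i)$. It is contained in no $B_i$. The second component of~\eqref{eq:vector} equals $\sum_{i\in I}\gamma(x_i)\in S_I$, so $Z$ has no marked point. By Proposition~\ref{prop:marked}, $Z$ is a witness.
\end{proof}

\section{Lower bounds for dualization and minimal hypotheses}

For fixed $q$, the instance above has size $2^{O(k+d)}$, while a witness encodes $k$ choices of $\Theta(d)$ bits each. Balancing $k$ and $d$ gives the main lower bound. Taking $d$ much smaller than $k$ gives a bound for small antichains.

\begin{thm}\label{thm:lower}
Assume ETH and fix a prime $q$. There are constants $\varepsilon>0$ and $C$ such that DGL over $\FF_q$-linear lattices
\begin{enumerate}
\item[(a)] cannot be solved in time $O(N^{\varepsilon\log N})$;
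\item[(b)] cannot be solved in time $O(N^{\varepsilon\log\log N})$ on instances with $|\cA|\leq(\log N)^C$.
\end{enumerate}
Both statements hold even if $\cB$ consists of at most $\log N$ hyperplanes and the members of $\cA$ have rank at most three. For odd $q$ they hold even if the members of $\cA$ are points.
\end{thm}

\begin{proof}
Take a graph with $s$ vertices, where $s$ is large, and an integer $b$ with $\log s\leq b\leq\lceil\sqrt s\,\rceil$. Split the vertices into $k=\lceil s/b\rceil$ blocks of size at most $b$. Let $V_i$ be the set of proper 3-colorings of block $i$. Join two colorings of different blocks if their union is proper. The resulting instance of MC has $n\leq k3^b=2^{O(b)}$ vertices, and it has a solution iff the graph is 3-colorable.

Apply the construction of Section~\ref{sec:red}. Here $d=O(b)$ and $k+d=O(s/b)$. By Proposition~\ref{prop:size}, the construction takes time $2^{O(s/b)}$, and
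\[
2^{k+1}\leq N\leq2^{C_1s/b},\qquad |\cA|\leq 2^{C_1b}
\]
for a constant $C_1$ that depends only on $q$. In particular $|\cB|=k+1\leq\log N$. The restrictions on the members of $\cA$ hold by definition and by Proposition~\ref{prop:marked}. By Theorem~\ref{thm:red}, solving this instance decides 3-colorability.

For (a) take $b=\lceil\sqrt s\,\rceil$. Then $N^{\varepsilon\log N}\leq2^{\varepsilon C_1^2s}$.

For (b) take $b=\lceil\log s\rceil$. Then $|\cA|=s^{O(1)}$ and $\sqrt s\leq\log N\leq s$. Hence $|\cA|\leq(\log N)^C$ for a suitable $C$, and $N^{\varepsilon\log\log N}\leq2^{\varepsilon C_1s}$.

In both cases a small enough $\varepsilon$ gives total time $O(2^{\eta s})$, which contradicts ETH.
\end{proof}

Over distributive lattices, and so over Boolean ones, duality can be tested in time $m^{o(\log m)}N^{O(1)}$, where $m=|\cA|+|\cB|$ \cite{elb22}. Antichains of the sizes allowed in (b) are thus handled there in polynomial time. Also, a bound of the form $N^{o(\log N)}$ is preserved under polynomial reductions, so (a) has the following consequence.

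\begin{cor}
Unless ETH fails, there is no polynomial-time Turing reduction from DGL to duality over Boolean or distributive lattices.
\end{cor}

We turn to the generation problems. Suppose that positive and negative examples are given as subsets of an attribute set. A \emph{hypothesis} is an intersection of positive examples that is contained in no negative example. The problem MHE of~\cite{bk17} asks for all inclusion-minimal hypotheses.

\begin{cor}
Unless ETH fails, dualization over $\FF_2$-linear lattices given by their contexts cannot be done in time $N^{o(\log N)}$, in either direction. The same holds for MHE, even if the positive examples are the hyperplanes of a binary matroid and the negative examples are at most $\log N$ of these hyperplanes.
\end{cor}

\begin{proof}
Suppose that such an algorithm generates the maximal 0 values from the minimal 1 values. Given an instance of DGL of size $N$, run it on $\cA$ for at most $C'N^{\varepsilon\log N}$ steps, with $\varepsilon$ as small as we wish and $C'$ a large constant. The antichains are dual iff the algorithm stops within this time with output $\cB$. This contradicts Theorem~\ref{thm:lower}(a). The other direction is treated in the same way.

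For MHE take $E$ as the attribute set, $\cH$ as the positive examples and $\cB$ as the negative ones. By G1, the minimal hypotheses are the minimal flats contained in no member of $\cB$. They form the antichain dual to $\cB$.
\end{proof}

A minimal witness is spanned by at most $|\cB|$ points, one outside each member of $\cB$, and also by at most $r(E)$ points. So exhaustive search solves DGL in time $N^{t+O(1)}$, where $t=\min(|\cB|,r(E))$. The order of this exponent is optimal as well.

\begin{cor}\label{cor:param}
Unless ETH fails, DGL cannot be solved in time $g(t)N^{o(t)}$, where $t=|\cB|+r(E)$, for any computable function $g$.
\end{cor}

\begin{proof}
Under ETH, MC cannot be solved in time $g(k)n^{o(k)}$ for any computable $g$ (see \cite{chkx06} and \cite[Chapter~14]{cyg15}). Given an instance of MC, use Bertrand's postulate to choose a prime $q$ with $n^{1/k}\leq q\leq4n^{1/k}$. Then $d\leq k$, so $t\leq5k+2$. The construction takes time $q^{O(k)}=(4^kn)^{O(1)}$. It remains to apply Theorem~\ref{thm:red}.
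\end{proof}

\section{Dualization over atomistic and semimodular lattices}

Before giving the algorithm, we note that it needs both conditions in the definition of a geometric lattice. The reduction below is a variant of the one in~\cite{bk17}, and similar closure systems appear in~\cite{bab26}.

\begin{prop}\label{prop:conp}
For lattices given by their irreducibles, duality is coNP-complete over atomistic lattices and over semimodular lattices.
\end{prop}

\begin{proof}
A witness can be checked in polynomial time, so both problems are in coNP. Take a CNF with variables $x_1,\ldots,x_n$ and clauses $C_1,\ldots,C_m$, viewed as subsets of the set $\Lambda$ of all literals. Let $G=\Lambda\cup\{a_1,\ldots,a_n\}$ with new elements $a_i$. Call $X\subseteq G$ closed if, for each $i$, it contains $a_i$ whenever it meets every clause and contains both $x_i$ and $\neg x_i$.

The closed sets form a lattice. It is atomistic, since the empty set and all singletons are closed. The sets
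\[
G\setminus\{l\}\ \ (l\in\Lambda),\qquad G\setminus\{x_i,a_i\},\qquad G\setminus\{\neg x_i,a_i\},\qquad G\setminus(C_j\cup\{a_i\})
\]
are closed. If $X$ is closed and $y\notin X$, one of them contains $X$ and avoids $y$. So these sets give a context of polynomial size for the lattice, from which the reducible elements can be removed in polynomial time.

Let $\cA$ consist of the sets $\{a_i\}$, and let $\cB$ consist of the maximal sets among the $\Lambda\setminus C_j$. These sets are closed and $(*)$ holds. The witnesses are the closed subsets of $\Lambda$ that meet every clause. Equivalently, they are the sets of literals that meet every clause and contain no complementary pair. Thus a witness exists iff the CNF is satisfiable.

Now let $X\subsetneq Y$ be closed. If $Y\setminus X$ contains some $a_i$, then $X\cup\{a_i\}$ is closed. Otherwise $X\cup\{l\}$ is closed for every $l\in Y\setminus X$. So the lattice is graded by cardinality. Since $|X\vee Y|+|X\cap Y|\geq|X|+|Y|$ for all closed $X,Y$, the reversed lattice, with rank function $|G|-|X|$, is semimodular. Reversing the order amounts to transposing the context and exchanging $\cA$ and $\cB$, which preserves duality.
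\end{proof}

\section{Dualization over geometric lattices}

Now let $(E,\cH,\in)$ be the context of an arbitrary geometric lattice, not necessarily linear, and let $\cA,\cB$ satisfy $(*)$.

\begin{defn}
For a nonempty family $\cC\subseteq\cA$ and a flat $F$, put
\[
\freq_\cC(F)=|\{A\in\cC\mid A\subseteq F\}|\,/\,|\cC|.
\]
The flat $F$ is \emph{frequent} for $\cC$ if $\freq_\cC(F)>9/10$. By $\maj(\cC)$ we denote the intersection of all hyperplanes that are frequent for $\cC$.
\end{defn}

Let $c$ be the absolute constant of Lemma~\ref{lem:net} below. Let $\cF$ consist of all hyperplanes and all flats of the forms
\[
B\vee p\qquad\text{and}\qquad(H_0\cap H_1\cap\ldots\cap H_c)\vee p,
\]
where $p\in E$, $B\in\cB$, and $H_0,\ldots,H_c\in\cH$ are not necessarily distinct. The family $\cF$ has $O(N^{c+2})$ members and can be computed in polynomial time.

\subsection{Algorithm}

The algorithm keeps a flat $Y$ that is meant to contain a minimal witness. It tests one candidate obtained by voting. If the test fails, it intersects $Y$ with each flat of $\cF$ that discards at least a tenth of the members of $\cA$ still contained in $Y$. The first call is FindWitness$(E)$.

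\begin{algorithm}
\caption{FindWitness($Y$)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $\cC\Leftarrow\{A\in\cA\mid A\subseteq Y\}$
\IF{$\cC=\emptyset$}
  \RETURN $Y$ if $Y$ is a witness, and \textsc{none} otherwise
\ENDIF
\IF{$\maj(\cC)$ is a witness}
  \RETURN $\maj(\cC)$
\ENDIF
\FORALL{$F\in\cF$ with $\freq_\cC(F)\leq9/10$}
  \STATE $X\Leftarrow$ FindWitness($Y\cap F$)
  \IF{$X\neq\textsc{none}$}
    \RETURN $X$
  \ENDIF
\ENDFOR
\RETURN \textsc{none}
\end{algorithmic}
\end{algorithm}

For the analysis we need the uniform convergence theorem of Vapnik and Chervonenkis~\cite{vc71}. Combined with the Sauer--Shelah bound~\cite{sau72}, it gives the following statement.

\begin{quote}\it
There is an absolute integer constant $c_0$ with the following property. Let a family of subsets of a finite probability space have VC-dimension at most $\rho$, where $\rho\geq1$ is an integer. Then there is a sequence of $c_0\rho$ elements, possibly with repetitions, such that for each set of the family the fraction of terms lying in it differs from its probability by at most $1/8$.
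\end{quote}

The next lemma says that a bounded number of independent sets meets all flats of large weight, whatever the rank of the matroid.

\begin{lem}\label{lem:net}
Let $c=16c_0$. Consider a loopless matroid on a set $D$ with positive weights $\mu$, where $\mu(D)=1$. There are independent sets $J_1,\ldots,J_c$, possibly empty, such that $\mu(D\setminus Y)\geq1/8$ for every flat $Y$ disjoint from $J_1\cup\ldots\cup J_c$.
\end{lem}

\begin{proof}
We first split $D$ into layers by density. Put $D_0=\emptyset$. For $j\geq1$ let $D_j$ maximize $\mu(X)-2^{-j}r(X)$ over all sets $X$ with $D_{j-1}\subseteq X\subseteq D$. Once $2^{-j}$ is smaller than every weight, we have $D_j=D$ and we stop. Put $L_j=D_j\setminus D_{j-1}$ and $\mu_j=\mu(L_j)$. Comparing $D_j$ with $D_{j-1}$ gives
\begin{equation}\label{eq:up}
r(D_j)-r(D_{j-1})\leq2^j\mu_j.
\end{equation}
We also have
\begin{equation}\label{eq:low}
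r_{D_{j-1}}(T)\geq2^{j-1}\mu(T)\qquad\text{for all }T\subseteq L_j.
\end{equation}
For $j\geq2$ this follows by comparing the maximizer $D_{j-1}$ with $D_{j-1}\cup T$. For $j=1$ it holds because $r(T)\geq1\geq\mu(T)$ for nonempty $T$.

Call $j$ \emph{good} if $\mu_j>0$ and $r(D_j)\leq2^{j+2}\mu_j$. By~\eqref{eq:up},
\[
\sum_j2^{-j}r(D_j)\leq\sum_j\sum_{i\leq j}2^{i-j}\mu_i\leq2\sum_i\mu_i=2.
\]
If $j$ is not good, then $\mu_j\leq\frac14\cdot2^{-j}r(D_j)$. Hence the good layers have total weight at least $1/2$.

Fix a good $j$ and put $\rho=r(D_j)\geq1$. A set shattered by flats is independent, because each of its elements is avoided by a flat containing all the others. So the traces of flats on $L_j$ have VC-dimension at most $\rho$. Apply the theorem quoted above to these traces and the measure $\mu/\mu_j$ on $L_j$. We obtain a sequence of $c_0\rho$ elements of $L_j$.

We remove terms from this sequence in rounds, as long as at least $5/8$ of the original terms remain. Let $Q$ be the set of elements occurring in the remaining terms, and let $T$ be the intersection of $L_j$ with the flat spanned by $Q$. By the choice of the sequence, $\mu(T)\geq(5/8-1/8)\mu_j=\mu_j/2$. By~\eqref{eq:low} and since $j$ is good,
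\[
r_{D_{j-1}}(Q)\geq r_{D_{j-1}}(T)\geq2^{j-2}\mu_j\geq\rho/16.
\]
So in round $i$ we can choose a set $J_{ij}\subseteq Q$ that is independent over $D_{j-1}$ and has at least $\rho/16$ elements. We remove all terms lying in $J_{ij}$. There are at most $16c_0=c$ rounds, and we put $J_{ij}=\emptyset$ for the unused indices $i\leq c$.

A flat $Y$ disjoint from $J_{1j},\ldots,J_{cj}$ contains less than $5/8$ of the original terms. Hence $\mu(Y\cap L_j)\leq(5/8+1/8)\mu_j$, that is,
\begin{equation}\label{eq:miss}
\mu(L_j\setminus Y)\geq\mu_j/4.
\end{equation}

Let $J_i$ be the union of the sets $J_{ij}$ over all good $j$. Each $J_{ij}$ is independent over $D_{j-1}$, which contains the parts with smaller $j$. So $J_i$ is independent. Summing~\eqref{eq:miss} over the good layers gives $\mu(D\setminus Y)\geq1/8$.
\end{proof}

We can now show that a minimal witness is either found by the vote or kept in one of the branches.

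\begin{lem}\label{lem:vote}
Let $Z$ be an inclusion-minimal witness and let $\cC\subseteq\cA$ be nonempty. If every flat of $\cF$ that contains $Z$ is frequent for $\cC$, then $Z=\maj(\cC)$.
\end{lem}

\begin{proof}
All hyperplanes containing $Z$ are frequent, so $\maj(\cC)\subseteq Z$ by G1. Suppose that the inclusion is strict. Then some frequent hyperplane $H$ does not contain $Z$. Choose a flat $X$ covered by $Z$ with $H\cap Z\subseteq X$, and a point $p\in Z\setminus X$. Thus $Z=X\vee p$.

The flat $X$ contains no member of $\cA$, and it is not a witness. So $X\subseteq B$ for some $B\in\cB$. Since $Z\nsubseteq B$, we have $p\notin B$. By G1 there is a hyperplane $H_0\supseteq B$ with $p\notin H_0$, and by G2
\begin{equation}\label{eq:cover}
(B\vee p)\cap H_0=B.
\end{equation}

The flat $B\vee p$ belongs to $\cF$ and contains $Z$, so it is frequent. Let $\cC'$ consist of the members of $\cC$ contained in both $H$ and $B\vee p$. Then $|\cC'|>\frac45|\cC|$. By $(*)$, each $A\in\cC'$ has a point $a_A\notin B$, and $a_A\notin H_0$ by~\eqref{eq:cover}. Moreover $a_A\notin Z$, because
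\[
A\cap Z\subseteq H\cap Z\subseteq X\subseteq B.
\]

Let $D=\{a_A\mid A\in\cC'\}$. Give each point $a\in D$ the weight $|\{A\in\cC'\mid a_A=a\}|/|\cC'|$. Consider the matroid on $D$ with rank function $r_Z$. It is loopless, since $Z$ is a flat disjoint from $D$. Lemma~\ref{lem:net} gives sets $J_1,\ldots,J_c\subseteq D$, each independent over $Z$. For every $i$,
\[
r(X\cup J_i\cup\{p\})=r(Z)+|J_i|=r(X)+|J_i|+1>r(X\cup J_i).
\]
So $p$ is not in the flat spanned by $X\cup J_i$. By G1 there is a hyperplane $H_i\supseteq X\cup J_i$ with $p\notin H_i$. Put
\[
K=H_0\cap H_1\cap\ldots\cap H_c,\qquad F=K\vee p.
\]
Then $F\in\cF$, and $F\supseteq X\vee p=Z$.

By G2, $F\cap H_i=K$ for every $i$. Hence $F\cap J_i\subseteq K\subseteq H_0$ for $i=1,\ldots,c$. But $J_i\subseteq D$ is disjoint from $H_0$, so $F\cap J_i=\emptyset$. Since $F\supseteq Z$, the set $F\cap D$ is a flat of the matroid on $D$. By Lemma~\ref{lem:net}, $a_A\notin F$ for at least $|\cC'|/8>|\cC|/10$ members $A$ of $\cC$. Thus $F$ is not frequent, a contradiction.
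\end{proof}

\begin{thm}[Time complexity of the algorithm]\label{thm:upper}
Algorithm~\ref{alg:main} solves DGL in time $N^{O(\log(|\cA|+2))}$ and polynomial space. It returns a witness whenever one exists.
\end{thm}

\begin{proof}
The algorithm returns only flats that it has checked to be witnesses. Let $Z$ be a minimal witness. We show by induction on $|\cC|$ that FindWitness$(Y)$ returns a witness for every flat $Y\supseteq Z$.

If $\cC=\emptyset$, then $Y$ contains no member of $\cA$. It lies in no member of $\cB$, because $Z$ does not. So $Y$ is a witness. If $\cC\neq\emptyset$, then by Lemma~\ref{lem:vote} either $\maj(\cC)=Z$, or some $F\in\cF$ contains $Z$ and is not frequent. In the second case $Y\cap F$ contains $Z$ and contains fewer members of $\cA$ than $Y$ does. The call on $Y\cap F$ succeeds by induction.

Each recursive call multiplies $|\cC|$ by at most $9/10$, so the depth of recursion is $O(\log(|\cA|+2))$. Each call makes at most $|\cF|=N^{O(1)}$ further calls and otherwise takes polynomial time. Only the calls on the current branch are stored.
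\end{proof}

\begin{cor}
Dualization over geometric lattices given by their contexts can be done in time $N^{O(\log N)}$, in either direction.
\end{cor}

\begin{proof}
Given $\cA$, start with $\cB=\emptyset$. While a witness exists, find one and enlarge it by joins with points to a maximal flat containing no member of $\cA$. This is a new maximal 0 value, and we add it to $\cB$.

Given $\cB$, start with $\cA=\emptyset$. While a witness exists, find one and shrink it by intersections with hyperplanes for as long as the result lies in no member of $\cB$. By G1 we reach a new minimal 1 value, and we add it to $\cA$.

In both cases Algorithm~\ref{alg:main} is run at most $N+1$ times, on instances of size at most $N$.
\end{proof}

By Corollary~\ref{cor:param}, the antichain $\cA$ in the exponent of Theorem~\ref{thm:upper} cannot be replaced by $\cB$ unless ETH fails. This differs from the Boolean case, where complementation exchanges the roles of the two antichains.

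\section{Conclusion}

For geometric lattices given by points and hyperplanes, dualization can be done in time $N^{O(\log N)}$, and under ETH this exponent is optimal up to a constant factor, already for binary and ternary matroids. Thus, under ETH, the bounds known for Boolean and distributive lattices do not extend to geometric ones. Unless every problem in NP has a quasi-polynomial algorithm, no quasi-polynomial bound extends further to all semimodular or all atomistic lattices.

Our lower bound does not cover modular lattices, the example named in~\cite{bk17}. The construction depends on leaving vectors out of the point set, which is impossible in a full subspace lattice. We do not know whether modular lattices, or lattices of graphic matroids, are harder than Boolean ones. We also do not know whether DGL can be solved in time $g(|\cA|)N^{O(1)}$ for some function $g$.

\end{document}
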